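\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[The entropy ergodic theorem for a set of matrices]{The Generalized Entropy Ergodic Theorem for a Closed Set of Transition Matrices, with the Optimal Rate for Finite Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
{\small Let $\cP$ be a closed set of $b\times b$ stochastic matrices. We prove that the entropy density, centred at its mean, tends to zero for every nonhomogeneous Markov chain with transition matrices in $\cP$ if and only if no periodic sequence from $\cP$ has an entropy rate that depends on the starting state. The convergence then holds almost everywhere on moving windows whose lengths grow faster than $\log n$. If moreover $\cP$ is finite and $b\ge3$, the $\mathcal L_1$ error on a window of length $n$ is $O(1/\log\cdots\log n)$ with $b-2$ logarithms, and this order is attained for every such $b$. For finite sets of rational matrices, deciding the criterion is PSPACE-complete.

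\medskip
\noindent{\bf Key words and phrases:} Nonhomogeneous Markov chains; entropy density; products of stochastic matrices; rate of convergence

\medskip
\noindent{\bf 2020 MR Subject Classification:} 60F15, 60J10, 94A17, 68Q17.}

\section{\bf Introduction}

Throughout, $(\xi_n)_{n=0}^\infty$ is a nonhomogeneous Markov chain on $\X=\{1,\dots,b\}$, $b\ge2$, with an arbitrary initial distribution. The matrix $P_n$ governs the step from $\xi_{n-1}$ to $\xi_n$. Fix a map $\psi$ on $\X$ and put $\zeta_n=\psi(\xi_n)$. The main case is $\psi=\mathrm{id}$, in which the chain itself is observed. The generalized entropy density on the window $[a,a+n]$ is
\begin{equation}
f_{a,n}=-\frac1n\log p(\zeta_a,\dots,\zeta_{a+n}),
\end{equation}
where $p$ denotes the joint distribution of the variables shown and $\log$ is the natural logarithm. Moving windows are given by integers $a_n\ge0$ and $\phi(n)\ge1$ such that
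\begin{equation}\label{win}
\sum_{n=1}^\infty e^{-\varepsilon\phi(n)}<\infty\quad\text{for every }\varepsilon>0 .
\end{equation}
For a nonempty set $\cP$ of $b\times b$ stochastic matrices we consider the condition
\begin{equation}\label{ces}
\lim_n\frac1{\phi(n)}\sum_{k=a_n+1}^{a_n+\phi(n)}\dist(P_k,\cP)=0,
\end{equation}
the distance being taken in any matrix norm.

A \emph{word} $w=W_1\cdots W_n$ is a finite sequence of stochastic matrices. We write $|w|=n$ for its length and $P_w$ for the product of its letters, and we say that $w$ is \emph{over} $\cP$ if its letters lie in $\cP$. For nonempty $w$, let $\rho_w(i)=\lim_n\frac1nH(\zeta_1,\dots,\zeta_n)$ be the entropy rate obtained when the chain starts at $i$ and its transition matrices are $www\cdots$. Put
\begin{equation}
\Delta=\Delta(\cP)=\sup_{w\text{ over }\cP}\ \max_{i,j\in\X}\,\bigl(\rho_w(i)-\rho_w(j)\bigr).
\end{equation}
Finally, let $\log^{(0)}x=\max(1,x)$ and $\log^{(k+1)}x=\max(1,\log\log^{(k)}x)$.

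The convergence of $f_{0,n}$ for stationary ergodic sources is the theorem of Shannon, McMillan and Breiman, and Nair \cite{Na} gave a version for moving averages. Yang \cite{Ya} treated nonhomogeneous chains whose matrices approach one irreducible matrix $P$ in the Ces\`aro sense. Wang and Yang \cite{WY} passed to moving windows. For $\psi=\mathrm{id}$ they proved that \eqref{win} and \eqref{ces} with $\cP=\{P\}$ make $f_{a_n,\phi(n)}$ converge a.e.\ and in $\mathcal L_1$ to the entropy rate of $P$. With no assumption on the matrices there is still a structure theory (see Sonin \cite{So}), but laws of large numbers can fail, as in the chains of Dietz and Sethuraman \cite{DS}.

Sets of stochastic matrices have mostly been studied for loss of memory. Wolfowitz \cite{Wo} showed that if all products from a finite set are indecomposable and aperiodic, then long products have nearly equal rows. Paz \cite{Pa} gave finite tests for this property, Blondel and Olshevsky \cite{BO} proved that testing it is NP-hard, and related bounds are in \cite{CG}. Loss of memory is not necessary for the entropy density to concentrate, as the identity matrix already shows.

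In this paper we ask which sets $\cP$ can take the place of $\{P\}$ in the theorem of Wang and Yang, and how fast the convergence then is. Since the matrices may keep changing, the conclusion must be read as $f_{a_n,\phi(n)}-Ef_{a_n,\phi(n)}\to0$. We require it for all chains satisfying \eqref{ces}, with all initial distributions. The answers are as follows.

\begin{itemize}
\item For closed $\cP$, under \eqref{win} and \eqref{ces}, the entropy density is asymptotically confined to nonrandom intervals of length $\Delta$, and no smaller length serves for all chains. The entropy ergodic theorem thus holds exactly when $\Delta=0$ (Theorem \ref{T1} and Corollary \ref{C1}).
\item For finite $\cP$, $b\ge3$ and all $P_k\in\cP$, the error is $O(1/\log^{(b-2)}n)$. A chain with $\Delta=0$ attains this order (Theorem \ref{T2}). In the worst case, each further state therefore costs exactly one further logarithm.
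\item For $\psi=\mathrm{id}$, periods up to $2^{\Theta(b)}$ are necessary and sufficient to test whether $\Delta=0$. For finite rational $\cP$ the test is PSPACE-complete (Theorem \ref{T3}).
\end{itemize}
The first two results hold for every $\psi$. We know of no earlier criterion or rate of this kind without loss of memory.

Our approach is to run two independent copies of the chain and compare their future entropies. Within a block of steps, either the pair can reach a position from which the comparison is controlled by a periodic chain, or it is confined to fewer states. For finite $\cP$, a word of length $n$ allows blocks of length about $\log n$, and induction on the number of states gives the iterated logarithm. Following pairs of disjoint supports is a classical device \cite{Pa,BO}. The exponential estimate in Lemma \ref{L5} adapts the method of \cite{WY}, and the dimension argument in Theorem \ref{T3} comes from the equivalence problem for probabilistic automata \cite{Pa,Tz}.

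Section 2 contains the estimates for block entropies and a concentration inequality. The main results are stated and proved in Section 3.

\section{\bf Some lemmas}

Put $\beta=\log b$. For a word $w$, let $h_w(i)$ be the entropy of $(\zeta_1,\dots,\zeta_{|w|})$ when $\xi_0=i$ and the transition matrices are the letters of $w$. We regard $h_w$ as a column vector. It depends continuously on the letters and vanishes for the empty word. Write $\osc h=\max h-\min h$.

\begin{lem}\label{L1}
For all words $u,v$,
\begin{equation}\label{add}
0\le h_u\le\beta|u|,\qquad 0\le h_{uv}-h_u-P_uh_v\le\beta .
\end{equation}
For nonempty $w$ the limit $\rho_w$ exists, and every stationary distribution $\pi$ of $P_w$ satisfies
\begin{equation}\label{stat}
\pi h_w\le|w|\,\pi\rho_w\le\pi h_w+\beta .
\end{equation}
If $\psi=\mathrm{id}$, then $h_{uv}=h_u+P_uh_v$ and $|w|\rho_w=\Pi_wh_w$, where $\Pi_w$ is the Ces\`aro limit of the powers of $P_w$.
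\end{lem}

\begin{rem}\label{R1}
Bounds like \eqref{add} are standard; compare \cite{Bi}. For $\psi=\mathrm{id}$, the lemma shows that $\rho_w$ is constant if and only if $\pi h_w$ has the same value for all stationary distributions $\pi$ of $P_w$.
\end{rem}

\begin{proof}
The first bound is clear. Let $U$ and $V$ be the outputs produced during $u$ and during $v$. By the Markov property, $P_uh_v(i)=H(V\mid U,\xi_{|u|})$. Hence $h_{uv}-h_u-P_uh_v$ is the conditional mutual information $I(V;\xi_{|u|}\mid U)$. It lies in $[0,\beta]$, and it vanishes if $\psi=\mathrm{id}$.

Iterating gives
\[
0\le h_{w^{mk}}-\sum_{t=0}^{k-1}P_w^{mt}h_{w^m}\le k\beta .
\]
The Ces\`aro means of the powers of $P_w^m$ converge, and one more letter changes an entropy by at most $\beta$. So the upper and lower limits defining $\rho_w(i)$ differ by at most $\beta/(m|w|)$ for every $m$. The case $m=1$ gives \eqref{stat}. For $\psi=\mathrm{id}$ the displayed difference is zero, which gives the last formula.
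\end{proof}

In Lemmas \ref{L2}--\ref{L4}, $\cP$ is closed and all words are over $\cP$. Let $Q_w=P_w\otimes P_w$, the transition matrix of two independent copies of the chain. For $x=(i,j)\in\X^2$ put
\[
d_w(x)=h_w(i)-h_w(j)-\Delta|w| .
\]
Since $0\le\Delta\le\beta$, Eq.\ \eqref{add} gives
\begin{equation}\label{dadd}
-2\beta|w|\le d_w\le\beta|w|,\qquad |d_{uv}-d_u-Q_ud_v|\le\beta,\qquad d_w(i,i)\le0 .
\end{equation}

A \emph{box} is a set $B\times C$, where $B,C\subset\X$ are nonempty and disjoint. Its \emph{width} is $|B|+|C|$. There are fewer than $3^b$ boxes, and a box properly contained in another has smaller width.

A \emph{corridor} for $w=W_1\cdots W_n$ is a sequence of boxes $T_0,\dots,T_n$ such that $Q_{W_t}(x,T_t)=1$ for all $x\in T_{t-1}$ and $1\le t\le n$. Its width is the largest width of its boxes. It is a \emph{loop} if $T_n=T_0$. If the two copies start at some $x\in T_0$, the supports of their joint distributions form a corridor contained in the given one.

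For $2\le m\le b$, let $D_m(n)$ be the supremum of $d_w(x)$ over all words with $|w|\le n$, all corridors for $w$ of width at most $m$, and all $x\in T_0$. Let $D_{b+1}(n)$ be the supremum over all $|w|\le n$ and all $x\in\X^2$. These numbers are nonnegative, and
\begin{equation}\label{osc}
\osc h_w\le\Delta|w|+D_{b+1}(n)\qquad(|w|\le n).
\end{equation}
Write $w_t=W_{t+1}\cdots W_n$ and $K=2\cdot3^b\beta$.

\begin{lem}\label{L2}
{\rm(i)} If $T_0,\dots,T_n$ is a loop for $w$, then every $T_t$ contains a point $x$ with $d_{w_t}(x)\le K$.

{\rm(ii)} Let $2\le m\le b$ and $Y,\kappa\ge0$. Suppose that $d_w\le Y+\kappa|w|$ on $T_0$ for every word $w$ and every loop for $w$ of width at most $m$. Then
\[
D_m(n)\le3^b(Y+3\beta)+\kappa n .
\]
\end{lem}

\begin{proof}
(i) Delete the stretches between repeated boxes in $T_0,\dots,T_t$. This leaves a word $u$ with $|u|\le3^b-1$ that carries $T_0$ into $T_t$. Put $z=w_tu$. If $z$ is empty, the claim is trivial.

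Otherwise, since $T_n=T_0$, the set $T_t$ is closed under $Q_z$ and supports a stationary distribution $\sigma$ of $Q_z$. Its marginals $\pi,\pi'$ are stationary for $P_z$. By \eqref{stat},
\[
\sigma d_z\le|z|(\pi\rho_z-\pi'\rho_z)+\beta-\Delta|z|\le\beta .
\]
Choose $x\in T_t$ with $d_z(x)\le\beta$. Then \eqref{dadd} gives $d_{w_t}(x)\le2\beta+2\beta|u|\le K$.

(ii) Given a corridor, cut it at the last occurrence of its first box, set the next letter aside, and repeat with what remains. The word splits into $q\le3^b$ pieces with loops, possibly empty, and $q-1$ single letters. Applying \eqref{dadd} at the $2q-2$ cuts gives
\[
d_w\le qY+\kappa|w|+(q-1)\beta+(2q-2)\beta\quad\text{on }T_0 .\qedhere
\]
\end{proof}

\begin{lem}\label{L3}
Let $3\le m\le b+1$ and $\ell\ge1$. There is $\delta\in(0,1]$ such that, for all $n$,
\begin{equation}\label{rec}
D_m(n)\le3^b\Bigl(K+3\beta+\frac{(\ell+1)\beta}{\delta}\Bigr)+\frac n\ell\bigl(D_{m-1}(\ell)+2\beta\bigr).
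\end{equation}
If all positive entries of the matrices in $\cP$ are at least $\alpha>0$, one may take $\delta=\alpha^{2\ell}$.
\end{lem}

\begin{proof}
Consider a word $u=U_1\cdots U_\ell$. If $m\le b$, take a corridor $T_0,\dots,T_\ell$ for $u$ of width at most $m$ and a point $x\in T_0$, and put
\[
\chi=\max_{1\le s\le\ell}\ \min_{x'\in T_s}Q_{U_1\cdots U_s}(x,x').
\]
If $m=b+1$, take any $x\in\X^2$ and put $\chi=\max_kQ_u(x,(k,k))$.

Suppose that $\chi=0$. We claim that the supports of the pair started at $x$ form a corridor of width at most $m-1$. For $m\le b$, the support at time $0$ has width $2$, and the support at each time $s\ge1$ is a proper sub-box of $T_s$. For $m=b+1$, the two copies have disjoint supports at time $\ell$, hence at every earlier time. This proves the claim, and so $d_u(x)\le D_{m-1}(\ell)$.

There are finitely many choices of $x$ and of the boxes. For each choice, the words $u$ that admit it and satisfy $d_u(x)\ge D_{m-1}(\ell)+\beta$ form a compact set, on which $\chi$ is continuous and positive. Thus there is $\delta\in(0,1]$ such that always
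\begin{equation}\label{alt}
d_u(x)\le D_{m-1}(\ell)+\beta\qquad\text{or}\qquad\chi\ge\delta .
\end{equation}
If the positive entries are at least $\alpha$, then $\chi>0$ implies $\chi\ge\alpha^{2\ell}$, so $\delta=\alpha^{2\ell}$ works.

Now let $|w|=n$. If $m\le b$, let $T_0,\dots,T_n$ be a loop for $w$ of width at most $m$. If $m=b+1$, put $T_t=\X^2$ for all $t$. Set
\[
y_t=\max_{T_t}d_{w_t},\qquad Y=K+\frac{(\ell+1)\beta}\delta,\qquad\kappa=\frac{D_{m-1}(\ell)+2\beta}\ell .
\]
We show by backward induction that $y_t\le Y+\kappa(n-t)$. If $n-t<\ell$, then $y_t\le\ell\beta\le Y$. Otherwise let $x\in T_t$, and apply \eqref{alt} to the next $\ell$ letters.

In the first case, \eqref{dadd} gives $d_{w_t}(x)\le\kappa\ell+y_{t+\ell}$, which is enough.

In the second case there are $1\le s\le\ell$ and $x'\in T_{t+s}$ with $d_{w_{t+s}}(x')\le K$ such that the pair passes from $x$ to $x'$ in $s$ steps with probability at least $\delta$. For $m\le b$ the point $x'$ is supplied by Lemma \ref{L2}(i), and for $m=b+1$ it is a diagonal point. Therefore
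\[
d_{w_t}(x)\le(\ell+1)\beta+\delta K+(1-\delta)y_{t+s}=\delta Y+(1-\delta)y_{t+s}\le Y+\kappa(n-t).
\]
This completes the induction. Eq.\ \eqref{rec} follows directly for $m=b+1$, and from Lemma \ref{L2}(ii) for $m\le b$.
\end{proof}

We shall use two elementary facts. First, $\log^{(k)}(\log x)=\log^{(k+1)}x$ for $x\ge1$. Second, for fixed $c>0$, the functions $\log^{(k)}(cx)$ and $\log^{(k)}x$ agree up to constant factors.

\begin{lem}\label{L4}
We have $D_{b+1}(n)=o(n)$. If $b\ge3$ and all positive entries of the matrices in $\cP$ are at least $\alpha\in(0,\frac12]$, then
\begin{equation}\label{Drate}
D_{b+1}(n)\le\frac{Cn}{\log^{(b-2)}n},
\end{equation}
where $C$ depends only on $b$ and $\alpha$.
\end{lem}

\begin{rem}
By \eqref{osc} and the definition of $\Delta$, the first assertion yields
\[
\lim_n\frac1n\max_{w\in\cP^n}\osc h_w=\Delta .
\]
This is an analogue of the formula of Berger and Wang \cite{BW}, which computes the joint spectral radius from periodic products.
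\end{rem}

\begin{proof}
A box of width $2$ is a single point. So the two parts of Lemma \ref{L2} give $D_2(n)\le K_2:=3^b(K+3\beta)$. By \eqref{rec},
\[
\limsup_n\frac{D_m(n)}n\le\frac{D_{m-1}(\ell)+2\beta}\ell\quad\text{for every }\ell .
\]
Induction on $m$ proves the first assertion.

For the second, we begin by showing that $D_3$ is bounded. Take a loop of width at most $3$ for a word $w$, define $y_t$ as above, and start the pair at $x\in T_t$. If it moves deterministically until the end of the word, then $d_{w_t}(x)\le K_2$.

Otherwise let $t+s$ be the first time at which its support has more than one point. This support is a box of width at least $3$, so it is all of $T_{t+s}$. It has two points, and each has probability at least $\alpha$ because only the last step of one copy was random. The $s$ letters used so far form a word $u$ with $d_u(x)\le K_2+2\beta$. By \eqref{dadd} and Lemma \ref{L2}(i),
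\[
d_{w_t}(x)\le K_2+3\beta+\alpha K+(1-\alpha)y_{t+s}.
\]
Backward induction gives $y_t\le K+(K_2+3\beta)/\alpha$. By Lemma \ref{L2}(ii), $D_3$ is bounded.

We have proved the case $m=3$ of the inequality $D_m(n)\le C_mn/\log^{(m-3)}n$. Let $4\le m\le b+1$ and assume it for $m-1$. For large $n$ use \eqref{rec} with
\[
\ell=\Bigl\lfloor\frac{\log n}{4\log(1/\alpha)}\Bigr\rfloor,\qquad\delta=\alpha^{2\ell}\ge n^{-1/2}.
\]
This gives
\[
\frac{D_m(n)}n=O\Bigl(\frac{\log n}{\sqrt n}+\frac1{\log^{(m-4)}\ell}\Bigr)=O\Bigl(\frac1{\log^{(m-3)}n}\Bigr),
\]
with constants depending only on $b$ and $\alpha$. Small $n$ are covered by $D_m(n)\le\beta n$. The case $m=b+1$ is \eqref{Drate}.
\end{proof}

The last lemma applies to every nonhomogeneous chain on $\X$.

\begin{lem}\label{L5}
Let $a\ge0$ and $1\le\ell\le n$. Cut the word $P_{a+1}\cdots P_{a+n}$ into $q=\lceil n/\ell\rceil$ consecutive words $u_1,\dots,u_q$ of length $\ell$, the last possibly shorter. Put
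\[
c=\frac1{2n}\sum_{s=1}^q(\max h_{u_s}+\min h_{u_s}),\qquad r=\frac1{2n}\sum_{s=1}^q\osc h_{u_s}.
\]
Then $|f_{a,n}-c|\le r+3\beta/\ell+V$, where the random variable $V\ge0$ satisfies
\begin{equation}\label{tail}
EV\le4\sqrt{\frac{b\ell}n},\qquad\PP(V>\varepsilon)\le3\exp\Bigl(-\frac{\varepsilon^2n}{96b\ell}\Bigr)\quad(0<\varepsilon\le12b).
\end{equation}
Moreover $Ee^{f_{a,n}}\le b^2$, so the variables $f_{a,n}$ are uniformly integrable.
\end{lem}

\begin{proof}
We use repeatedly that $E[1/p(Z)]\le N$ if $Z$ takes at most $N$ values. In particular $Ee^{nf_{a,n}}\le b^{n+1}$, and Jensen's inequality gives the last assertion.

Let $a=t_0<\dots<t_q=a+n$ be the cutting times, and note that $q+1\le3n/\ell$. Put $Z_0=\xi_a$ and $J_0=-\log p(Z_0)$. For $s\ge1$ put
\[
Z_s=(\zeta_{t_{s-1}+1},\dots,\zeta_{t_s},\xi_{t_s}),\qquad J_s=-\log p(Z_s\mid\xi_{t_{s-1}}).
\]
Let $E_s$ denote conditional expectation given $Z_0,\dots,Z_{s-1}$, with $E_0=E$. Then
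\[
0\le E_0J_0\le\beta,\qquad0\le E_sJ_s-h_{u_s}(\xi_{t_{s-1}})\le\beta\quad(s\ge1).
\]
By the Markov property,
\[
J:=\sum_{s=0}^qJ_s-nf_{a,n}=-\log p(\xi_{t_0},\dots,\xi_{t_q}\mid\zeta_a,\dots,\zeta_{a+n}).
\]
Thus $J\ge0$ and $Ee^J\le b^{q+1}$. So $R=(J-(q+1)\beta)^+$ satisfies $\PP(R>y)\le e^{-y}$ for $y\ge0$. With $M=\sum_{s=0}^q(J_s-E_sJ_s)$ we obtain
\[
\Bigl|nf_{a,n}-\sum_{s=1}^qh_{u_s}(\xi_{t_{s-1}})\Bigr|\le(q+1)\beta+|M|+R .
\]
The first claim therefore holds with $V=(|M|+R)/n$.

It remains to estimate $M$. Since $E_se^{J_s}\le b^\ell$, the variable $X=J_s/\ell\ge0$ satisfies $E_se^X\le b$. Hence $E_sX^2\le2b$ and $EM^2\le6b\ell n$. Together with $ER\le1$ this bounds $EV$.

For $|\lambda|\le\frac12$, the inequalities $e^y\le1+y+\frac12y^2e^{|y|}$ and $X^2e^{X/2}\le4e^X$ give
\[
E_se^{\lambda X}\le\exp(\lambda E_sX+2b\lambda^2).
\]
Consequently $Ee^{\lambda M/\ell}\le\exp(6b\lambda^2n/\ell)$. Markov's inequality with $\lambda=\pm\varepsilon/(24b)$ shows that
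\[
\PP(|M|>\varepsilon n/2)\le2\exp\bigl(-\varepsilon^2n/(96b\ell)\bigr).
\]
Adding $\PP(R>\varepsilon n/2)\le e^{-\varepsilon n/2}$ proves \eqref{tail}.
\end{proof}

\section{\bf The Main Results}

We first determine how widely the entropy density can be spread. We then find the rate of convergence, and finally the cost of testing the criterion.

\begin{thm}\label{T1}
Let $\cP$ be closed and let $\psi$ be arbitrary.

{\rm(i)} If \eqref{win} and \eqref{ces} hold, there are constants $c_n\in[0,\log b]$ such that
\begin{equation}\label{width}
\limsup_n|f_{a_n,\phi(n)}-c_n|\le\frac\Delta2\quad a.e.
\end{equation}

{\rm(ii)} Let $0\le r<\Delta/2$. There is a chain whose transition matrices form a periodic sequence in $\cP$ and for which no constants $c_n$ make $(|f_{0,n}-c_n|-r)^+$ tend to $0$ in probability.
\end{thm}

\begin{rem}
Let $\psi=\mathrm{id}$ and let $\cP$ consist of all stochastic matrices, so that \eqref{ces} is automatic. If $P_w$ has at least two recurrent classes, the periodic chains started in different classes have disjoint supports at all times. Their entropy rates then lie in $[0,\log(b-1)]$. An absorbing state beside a uniform block on $b-1$ states shows that $\Delta=\log(b-1)$. In particular $\Delta=0$ when $b=2$.
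\end{rem}

\begin{proof}
Proof of (i). Fix $\ell$. Among words of length at most $\ell$ in arbitrary stochastic matrices, those with $\osc h_u\ge\Delta|u|+D_{b+1}(\ell)+1$ form a compact set. By \eqref{osc} it contains no word over $\cP$. Hence there is a constant $C_\ell$ such that every word $u=U_1\cdots U_k$ with $k\le\ell$ satisfies
\[
\osc h_u\le\Delta k+D_{b+1}(\ell)+1+C_\ell\sum_{t=1}^k\dist(U_t,\cP).
\]
By \eqref{win}, $\phi(n)\to\infty$. For large $n$ apply Lemma \ref{L5} to the $n$th window, and call the resulting constants $c_n^{(\ell)}$ and $r_n^{(\ell)}$. The number of blocks is at most $2\phi(n)/\ell$, so \eqref{ces} gives
\[
r_n^{(\ell)}\le\frac\Delta2+\frac{D_{b+1}(\ell)+1}\ell+o(1).
\]
Put $\gamma_\ell=(D_{b+1}(\ell)+3\beta+3)/\ell$, which tends to $0$ by Lemma \ref{L4}. By \eqref{win} and \eqref{tail} with $\varepsilon=1/\ell$, we can choose $N_1<N_2<\cdots$ so that
\[
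\sum_{n\ge N_\ell}\PP\Bigl(|f_{a_n,\phi(n)}-c_n^{(\ell)}|>\frac\Delta2+\gamma_\ell\Bigr)\le2^{-\ell}.
\]
Take $c_n=c_n^{(\ell)}$ for $N_\ell\le n<N_{\ell+1}$. The Borel--Cantelli lemma gives \eqref{width}.

\medskip
Proof of (ii). Choose $w,i,j$ with $\rho_w(i)-\rho_w(j)>2r$. Use the matrices $www\cdots$, and start at $i$ or $j$ with probability $\frac12$ each. The quantity
\[
nE[f_{0,n}\mid\xi_0=i]-H(\zeta_1,\dots,\zeta_n\mid\xi_0=i)
\]
is the relative entropy of the conditional law of $(\zeta_0,\dots,\zeta_n)$ with respect to its unconditional law. It therefore lies in $[0,\log2]$. Thus $E[f_{0,n}\mid\xi_0=i]\to\rho_w(i)$, and likewise for $j$.

Suppose that $(|f_{0,n}-c_n|-r)^+\to0$ in probability. By uniform integrability, $(c_n)$ is bounded and the convergence holds in $\mathcal L_1$. Both conditional means are then within $r+o(1)$ of $c_n$, a contradiction.
\end{proof}

\begin{cor}\label{C1}
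For closed $\cP$ and arbitrary $\psi$, the following are equivalent.

{\rm(a)} $\Delta=0$; that is, $\rho_w$ is constant for every nonempty word $w$ over $\cP$.

{\rm(b)} For all chains and windows satisfying \eqref{win} and \eqref{ces},
\[
f_{a_n,\phi(n)}-Ef_{a_n,\phi(n)}\to0\quad a.e.\text{ and in }\mathcal L_1 .
\]

{\rm(c)} For every chain with all $P_k\in\cP$, $f_{0,n}-Ef_{0,n}\to0$ in probability.
\end{cor}

\begin{proof}
Under (a), Theorem \ref{T1}(i) and uniform integrability give $f_{a_n,\phi(n)}-c_n\to0$ a.e.\ and in $\mathcal L_1$. Hence $Ef_{a_n,\phi(n)}-c_n\to0$, and (b) follows. Statement (c) is a special case of (b), and it implies (a) by Theorem \ref{T1}(ii) with $r=0$.
\end{proof}

\begin{rem}
Let $\psi=\mathrm{id}$. By Remark \ref{R1}, (a) holds whenever each $P_w$ has only one stationary distribution, which covers the sets of Wolfowitz \cite{Wo}. It also holds for $\cP=\{P\}$ with $P$ irreducible, since $\rho_w$ is then the entropy rate $H$ of $P$. In that case \eqref{ces} and continuity give $\lim_\ell\lim_nc_n^{(\ell)}=H$, and we recover the entropy statement of \cite[Theorem 1]{WY}.
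\end{rem}

\begin{thm}\label{T2}
Let $b\ge3$.

{\rm(i)} Let $\cP$ be finite, with all positive entries at least $\alpha\in(0,\frac12]$. Let $\psi$ be arbitrary and $0<\theta<1$. There is $C=C(b,\alpha,\theta)$ such that, for every chain with all $P_k\in\cP$ and all $a\ge0$, $n\ge1$, some constant $c_{a,n}$ satisfies
\begin{equation}\label{rate}
\PP\Bigl(|f_{a,n}-c_{a,n}|>\frac\Delta2+\frac C{\log^{(b-2)}n}\Bigr)\le3\exp(-n^\theta).
\end{equation}
If $\Delta=0$, one may take $c_{a,n}=Ef_{a,n}$, and
\begin{equation}\label{L1rate}
E|f_{a,n}-Ef_{a,n}|\le\frac C{\log^{(b-2)}n}.
\end{equation}

{\rm(ii)} Let $\psi=\mathrm{id}$. There are a set $\cP$ of $b-1$ matrices with entries in $\{0,\frac12,1\}$ and $\Delta=0$, a chain with all $P_k\in\cP$, and a constant $c>0$ such that
\begin{equation}\label{low}
\PP\Bigl(|f_{0,n}-Ef_{0,n}|\ge\frac c{\log^{(b-2)}n}\ \text{ for all }n\ge1\Bigr)\ge\frac12 .
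\end{equation}
\end{thm}

\begin{rem}
In the setting of (i), suppose that $\Delta=0$ and $\sum_n\exp(-\phi(n)^\theta)<\infty$. Then
\[
f_{a_n,\phi(n)}-Ef_{a_n,\phi(n)}=O\bigl(1/\log^{(b-2)}\phi(n)\bigr)\quad a.e.
\]
By (ii), the order cannot be improved here or in \eqref{L1rate}. So in the worst case, the window length needed for accuracy $\varepsilon$ is a tower of $b-2$ exponentials with a multiple of $1/\varepsilon$ on top.
\end{rem}

\begin{rem}
Infinite closed sets admit no common rate, even for $b=3$ and $\psi=\mathrm{id}$. Let $\frac12\ge g_k\downarrow0$ and $e_k=2^{-k-1}$. Let $W_k$ fix state $3$ and have its first two rows equal to
\[
\bigl((1-e_k)(1-g_k),\ (1-e_k)g_k,\ e_k\bigr).
\]
In the closure of $\{W_k\}$, every periodic chain is deterministic or is absorbed at $3$, so $\Delta=0$. On the other hand, $h_{W_1\cdots W_n}(3)=0$, while $h_{W_1\cdots W_n}(1)$ is at least $n/2$ times the binary entropy of $g_n$. For the chain with $P_k=W_k$, started at $1$ or $3$ with equal probabilities, the convergence can thus be arbitrarily slow.
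\end{rem}

\begin{proof}[Proof of Theorem \ref{T2}]
Proof of (i). Put $\gamma=(1-\theta)/2$, and apply Lemma \ref{L5} with $\ell=\lceil n^\gamma\rceil$ and
\[
\varepsilon=(96b\ell n^{\theta-1})^{1/2}\le\sqrt{192b}\;n^{-\gamma/2}\le12b .
\]
Then $\PP(V>\varepsilon)\le3\exp(-n^\theta)$. By \eqref{osc} and \eqref{Drate},
\[
r\le\frac\Delta2+\frac{D_{b+1}(\ell)}\ell\le\frac\Delta2+\frac{C'}{\log^{(b-2)}n},
\]
because $\log^{(b-2)}\ell$ and $\log^{(b-2)}n$ are comparable when $b\ge3$. The terms $3\beta/\ell$, $\varepsilon$ and $EV$ are bounded by multiples of negative powers of $n$. This proves \eqref{rate}.

If $\Delta=0$, we also get $E|f_{a,n}-c_{a,n}|=O(1/\log^{(b-2)}n)$. The same bound then holds for $|Ef_{a,n}-c_{a,n}|$, and the remaining claims follow after enlarging $C$.

\medskip
Proof of (ii). Let $\cP=\{R_2,\dots,R_b\}$, where $R_k$ acts as follows:
\begin{itemize}
\item a state $i\le\max(1,k-2)$ moves to $1$ or to $k$, with probability $\frac12$ each;
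\item if $k\ge3$, the state $k-1$ moves to $1$;
\item every state $i\ge k$ stays where it is.
\end{itemize}

We first check that $\Delta=0$. Let $k$ be the largest index occurring in a word $w$. All states $i\ge k$ are absorbing for the periodic chain. From a state below $k$, the letter $R_k$ leads to $1$ with probability at least $\frac12$. Every letter keeps the chain at $1$ with probability $\frac12$, and the next $R_k$ takes it from $1$ to $k$ with probability $\frac12$. The chain is therefore absorbed in finite expected time, and $\rho_w=0$.

Next we construct, for $2\le k\le b$, an infinite sequence in $\{R_2,\dots,R_k\}$ that begins with $R_2$ and whose prefixes $w(k,n)$ of length $n$ satisfy
\begin{equation}\label{ind}
h_{w(k,n)}(1)\ge\frac{\kappa_kn}{\log^{(k-2)}n}\qquad(n\ge1)
\end{equation}
for some $\kappa_k>0$. For $k=2$ take $R_2R_2\cdots$ and $\kappa_2=\log2$.

Suppose the sequence has been built for some $k<b$. Let $\ell_s$ be the least integer with $2^{\ell_s}\ge4s^2$. The sequence for $k+1$ is $z_1z_2\cdots$, where
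\[
z_s=w(k,\ell_s)\,\underbrace{R_k\cdots R_k}_{\ell_s}\,R_{k+1}.
\]
Start $z_s$ at state $1$. During $w(k,\ell_s)$ the chain stays in $\{1,\dots,k\}$. After the run of letters $R_k$, it is at $1$ with probability at most $2^{1-\ell_s}$ and otherwise at $k$. The last letter sends $k$ to $1$, so $P_{z_s}(1,1)\ge1-2^{-\ell_s}$.

Since $\sum_s2^{-\ell_s}<\frac12$, the chain started at $1$ begins each $z_s$ at state $1$ with probability at least $\frac12$. If the first $n$ letters contain exactly $S$ complete words $z_s$, then \eqref{add} and \eqref{ind} give
\[
h_{w(k+1,n)}(1)\ge\frac12\sum_{s=1}^Sh_{w(k,\ell_s)}(1)\ge\frac{\kappa_k}2\sum_{s=1}^S\frac{\ell_s}{\log^{(k-2)}\ell_s}.
\]
For large $n$ we have $\ell_s\le4\log n$ for all $s\le S+1$. As $|z_s|\le3\ell_s$, it follows that $\sum_{s\le S}\ell_s\ge n/6$. Hence
\[
h_{w(k+1,n)}(1)\ge\frac{\kappa_kn}{12\log^{(k-2)}(4\log n)}.
\]
This is \eqref{ind} for $k+1$ and large $n$. The remaining $n$ are covered by decreasing the constant, since the first letter already contributes $\log2$.

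Finally, use the sequence for $k=b$, and start at $1$ or $b$ with probability $\frac12$ each. Then
\[
nEf_{0,n}=\log2+\tfrac12h_{w(b,n)}(1),
\]
whereas $nf_{0,n}=\log2$ for all $n$ on the event $\{\xi_0=b\}$. Eq.\ \eqref{low} follows from \eqref{ind}.
\end{proof}

\begin{thm}\label{T3}
Let $\psi=\mathrm{id}$.

{\rm(i)} If $\Delta(\cP)>0$, then $\rho_v$ is nonconstant for some word $v$ over $\cP$ with $|v|\le(b+1)^212^b$. For each $b\ge5$ there is a finite $\cP$ for which the shortest such word has length $\binom{b-1}{\lfloor(b-1)/2\rfloor}$.

{\rm(ii)} Given $b$ and a finite set $\cP$ of rational stochastic matrices, deciding whether the conditions of Corollary \ref{C1} hold is PSPACE-complete. This remains so for sets of at most three matrices.
\end{thm}

\begin{rem}
The proof uses the exact identity $h_{uv}=h_u+P_uh_v$. We do not know whether the criterion is decidable for general $\psi$.
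\end{rem}

\begin{proof}
Proof of (i). We recall a standard fact. For a stochastic matrix $S$, the diagonal cofactors of $I-S$ form a nonnegative $S$-invariant row vector, which is nonzero if $S$ is irreducible. Indeed, in the irreducible case all rows of the adjugate of $I-S$ equal one positive multiple of the stationary distribution, and the general case follows by continuity.

Let $\rho_w$ be nonconstant. By Remark \ref{R1}, $P_w$ has recurrent classes $B$ and $C$ whose stationary distributions give different means to $h_w$. For any word $v$, let $B_v$ and $C_v$ be the sets of states reached from $B$ and from $C$ by one application of $P_v$. Call $v$ \emph{admissible} if $B_v\subset B$ and $C_v\subset C$. Let $\tau_v(i,j)$ be the principal minor of $I-P_v$ indexed by $(B\cup C)\setminus\{i,j\}$, an empty minor being $1$, and put
\begin{equation}\label{theta}
\Theta(v)=\sum_{i\in B}\sum_{j\in C}\tau_v(i,j)\bigl(h_v(i)-h_v(j)\bigr).
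\end{equation}
For admissible $v$, the matrix $P_v$ is block diagonal on $B\cup C$. So $\tau_v$ is the product of the two invariant vectors just described. Hence $\Theta(w)\ne0$, and every admissible $v$ with $\Theta(v)\ne0$ has nonconstant $\rho_v$.

Let $\Lambda_v$ be the $2^b\times2^b$ matrix by which $P_v$ acts on the exterior algebra of $\mathbb R^b$. Its entries include all minors of $P_v$. Put
\[
M_v=\begin{pmatrix}P_v&h_v\\0&1\end{pmatrix},\qquad\Psi(v)=e_{B_v\times C_v}\otimes\Lambda_v\otimes M_v ,
\]
where the $e_T$ are basis vectors indexed by boxes, and set $\Psi(v)=0$ if $B_v$ meets $C_v$. The vectors $\Psi(v)$ lie in a space of dimension at most $N=3^b4^b(b+1)^2$.

Both $\Lambda_v$ and $M_v$ are multiplicative in $v$. Also $(B_{vW},C_{vW})$ is determined by $(B_v,C_v)$ and $W$, and once these sets meet they continue to meet. Thus, for each letter $W$, $\Psi(vW)$ is a linear function of $\Psi(v)$. The spaces
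\[
\operatorname{span}\{\Psi(v):v\text{ over }\cP,\ |v|\le k\}
\]
therefore stop growing as soon as two consecutive ones agree, and so by $k=N$.

The function equal to $\Theta(v)$ for admissible $v$, and to $0$ otherwise, is a linear functional of $\Psi(v)$. It is nonzero at $w$, hence at some $v$ with $|v|\le N$.

For the lower bound, put $k=\lfloor(b-1)/2\rfloor\ge2$. List the $k$-element subsets of $\{1,\dots,b-1\}$ as $A_1,\dots,A_L$, with indices read modulo $L$. Let $W_s$ send each state of $A_s$ to the uniform distribution on $A_{s+1}$, and every other state to $b$. The word $W_1\cdots W_L$ has entropy rate $\log k$ from $A_1$ and $0$ from $b$.

The periodic repetition of any shorter word contains consecutive letters $W_sW_t$ with $t\not\equiv s+1$. Since $A_{s+1}\not\subset A_t$, each such occurrence sends the chain to $b$ with probability at least $1/k$. All its entropy rates are therefore $0$.

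\medskip
Proof of (ii). By Savitch's theorem \cite{Sa}, nondeterministic and deterministic polynomial space coincide. For membership in PSPACE it is thus enough to recognize $\Delta>0$ nondeterministically.

For a prime $t$, let $\nu_t$ be the $t$-adic valuation, and put
\[
h_W^{[t]}(i)=-\sum_{j:\,W(i,j)>0}W(i,j)\,\nu_t(W(i,j)).
\]
Then $h_W=\sum_th_W^{[t]}\log t$. Use $h_W^{[t]}$ in place of $h_W$ to define $M_W^{[t]}$, extend multiplicatively to $M_v^{[t]}$, and define $\Theta^{[t]}(v)$ by \eqref{theta}. These quantities are rational, and $\Theta=\sum_t\Theta^{[t]}\log t$. By unique factorization, $\Theta(v)\ne0$ if and only if some $\Theta^{[t]}(v)\ne0$. Only primes dividing a numerator or denominator of the input matter.

Let $g$ be the product of all denominators in the input. Then $g^{|v|}M_v^{[t]}$ is an integer matrix. Using the corner entry $1$ to homogenize, we may regard $\Theta^{[t]}$ as a homogeneous integer polynomial of degree less than $b$ in the entries of $M_v^{[t]}$. Let $z$ be its value at $g^{|v|}M_v^{[t]}$.

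For $|v|\le N$, the number of binary digits of $z$ is at most exponential in a polynomial of the input size. A nonzero integer with $k$ binary digits is not divisible by all of the first $k+1$ primes. So if $z\ne0$, some modulus $q$ with polynomially many digits does not divide $z$.

The algorithm guesses disjoint nonempty $B$ and $C$, a prime $t$ and a modulus $q$. It then guesses the letters of $v$ one at a time, storing only $B_v$, $C_v$ and $g^{|v|}M_v^{[t]}$ modulo $q$. It accepts if $v$ is admissible and $z\not\equiv0\pmod q$. This takes polynomial space, and by the proof of (i) it can accept exactly when $\Delta>0$.

For hardness we use Kozen's theorem \cite{Ko}: it is PSPACE-complete to decide whether given deterministic finite automata accept a common string. We may assume that there are $k\ge2$ complete automata over the alphabet $\{0,1\}$. Let $\X$ be the disjoint union of their state sets and one absorbing state. Let $W_0$ and $W_1$ perform the transitions of the automata. Let $W_*$ send each accepting state to the uniform distribution on the $k$ initial states, and every other state to the absorbing state.

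If all the automata accept $x_1\cdots x_m$, then the word $W_{x_1}\cdots W_{x_m}W_*$ has entropy rate $(\log k)/(m+1)$ from the initial states and $0$ from the absorbing state. So $\Delta>0$.

Suppose instead that they accept no common string. A word without $W_*$ is deterministic and has entropy rate $0$. In the periodic repetition of a word containing $W_*$, the string between two successive letters $W_*$ is rejected by some automaton. So each such stretch absorbs the chain with probability at least $1/k$, and all entropy rates are again $0$. Hence $\Delta=0$. Since PSPACE is closed under complementation, the proof is complete.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BW} M. A. Berger and Y. Wang, Bounded semigroups of matrices, \emph{Linear Algebra Appl.} 166 (1992), 21--27.
\bibitem{Bi} J. J. Birch, Approximations for the entropy for functions of Markov chains, \emph{Ann. Math. Statist.} 33 (1962), 930--938.
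\bibitem{BO} V. D. Blondel and A. Olshevsky, How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard, \emph{SIAM J. Control Optim.} 52 (2014), 2707--2726.
\bibitem{CG} P.-Y. Chevalier, V. V. Gusev, R. M. Jungers and J. M. Hendrickx, Sets of stochastic matrices with converging products: bounds and complexity, arXiv:1712.02614.
\bibitem{DS} Z. Dietz and S. Sethuraman, Occupation laws for some time-nonhomogeneous Markov chains, \emph{Electron. J. Probab.} 12 (2007), 661--683.
\bibitem{Ko} D. Kozen, Lower bounds for natural proof systems, \emph{Proc. 18th IEEE Symposium on Foundations of Computer Science} (1977), 254--266.
\bibitem{Na} R. Nair, On moving averages and asymptotic equipartition of information, \emph{Period. Math. Hungar.} 71 (2015), 59--63.
\bibitem{Pa} A. Paz, \emph{Introduction to Probabilistic Automata}, Academic Press, New York, 1971.
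\bibitem{Sa} W. J. Savitch, Relationships between nondeterministic and deterministic tape complexities, \emph{J. Comput. System Sci.} 4 (1970), 177--192.
\bibitem{So} I. Sonin, The asymptotic behaviour of a general finite nonhomogeneous Markov chain (the decomposition-separation theorem), \emph{IMS Lecture Notes Monogr. Ser.} 30 (1996), 337--346.
\bibitem{Tz} W.-G. Tzeng, A polynomial-time algorithm for the equivalence of probabilistic automata, \emph{SIAM J. Comput.} 21 (1992), 216--227.
\bibitem{WY} Z. Wang and W. Yang, The generalized entropy ergodic theorem for nonhomogeneous Markov chains, \emph{J. Theoret. Probab.} 29 (2016), 761--775; arXiv:1501.03899.
\bibitem{Wo} J. Wolfowitz, Products of indecomposable, aperiodic, stochastic matrices, \emph{Proc. Amer. Math. Soc.} 14 (1963), 733--737.
\bibitem{Ya} W. Yang, The asymptotic equipartition property for a nonhomogeneous Markov information source, \emph{Probab. Engrg. Inform. Sci.} 12 (1998), 509--518.
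\end{thebibliography}
\end{document}
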